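# Score Error Forces Sequential Computation: Round Lower Bounds for Parallel Posterior Sampling in Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard Proximal Monte Carlo (PiX-MC), due to Wei et al., turns a score network with uniform error $\delta$ into a sample whose Fisher information relative to the posterior is $O(\delta^2)$. Its number of sequential rounds is linear in the smoothness constant $\kappa$. We ask how far this can be improved by any sampler that makes $Q$ network calls per round, at noise levels of its choice. We study Gaussian denoising in $\mathbb R^d$ with a log-concave, $\kappa$-smooth prior and initial KL divergence at most $\delta^2$. No sampler can guarantee Fisher information below $\delta^2$, and PiX-MC comes arbitrarily close to this floor.

Our lower bounds hold for large $\kappa$ when $d\ge100\kappa\log(\kappa Q)$ and $\delta^2\ge\kappa^2\log(\kappa Q)$. For every $\varepsilon\in(0,1)$ there is $\theta>0$ such that reaching $(1+\theta)\delta^2$ takes at least $\kappa^{1-\varepsilon}$ rounds. Near the floor, the exponent of PiX-MC therefore cannot be substantially improved by momentum or annealing. For every constant $C\ge1$, reaching $C\delta^2$ takes $\kappa^{\Omega(1/C)}$ rounds. For large $C$, an annealed sampler matches the order of this exponent when $\delta^2\ge\kappa d$.

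## 1 Introduction

An imaging system records an unknown $x\in\mathbb R^d$ through measurements

$$y=A(x)+e,$$

where $A$ is the forward operator and $e$ is noise. Bayesian reconstruction draws samples from the posterior $\pi\propto e^{-L-V}$, where $L$ is the negative log-likelihood and $V$ is the negative log-prior. A learned prior is available only through a score network. Calls to that network are expensive, and its answers are never exact.

Wei, Bell, Guo, Chen and Sun [1] distribute these calls over many GPUs by Picard iteration. They prove that PiX-MC drives the time-averaged relative Fisher information down to $O(\delta^2)$ when the network has uniform error $\delta$. Their contraction condition limits each Picard block to a time of order $1/\kappa$. The number of sequential rounds is thus linear in $\kappa$, however many GPUs are used.

For log-concave posteriors, much better seems possible. With exact gradients, momentum reduces $\kappa$ to $\sqrt\kappa$. With scores at all noise levels, sampling reduces to $O(\log\kappa)$ well-conditioned problems [2]. The experiments in [1] also show clear gains from annealing.

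We show that these gains conflict with the accuracy that PiX-MC attains. The conflict already appears for denoising, $A=I$, with a log-concave prior and initial KL divergence at most $\delta^2$. Our lower bounds cover all randomized samplers with $Q$ calls per round. They require $\kappa$ to be large and

$$d\ge100\,\kappa\log(\kappa Q),\qquad \delta^2\ge\kappa^2\log(\kappa Q).\tag{1}$$

The second condition does not involve $d$, so the squared error per pixel, $\delta^2/d$, may be arbitrarily small. We make three contributions.

- **The exact floor.** The infimum of the Fisher information that can be guaranteed is $\delta^2$. With enough parallel calls, multi-block PiX-MC reaches $(1+\theta)\delta^2$ in $\widetilde O(\kappa/\theta^2)$ rounds. The limiting constant in the analysis of [1] is $16/3$.

- **No acceleration near the floor.** Under (1), for each $\varepsilon\in(0,1)$ there is $\theta>0$, independent of $\kappa$, such that reaching $(1+\theta)\delta^2$ requires $\kappa^{1-\varepsilon}$ rounds. The proof gives the same bound for making the squared gradient of a strongly convex function this small.

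- **Polynomially many rounds at every constant factor.** Under (1), reaching $C\delta^2$ requires $\kappa^{\Omega(1/C)}$ rounds. For large constant $C$ and $\delta^2\ge\kappa d$, an annealed sampler reaches it in $\kappa^{O(1/C)}$ rounds.

## 2 Background and Related Works

We recall PiX-MC, compare our results with known lower bounds, and then turn to inexact gradients in optimization.

### 2.1 Picard Proximal Monte Carlo

Given a network $S\approx\nabla V$, PiX-MC uses the drift $T_\eta=\eta^{-1}\big(I-\operatorname{prox}_{\eta L}\circ(I-\eta S)\big)$. On a block of $N$ steps of size $\gamma$ that starts at $x_0$, it sets $x_i^{(0)}=x_0$ and computes

$$x_i^{(k+1)}=x_0-\gamma\sum_{j<i}T_\eta(x_j^{(k)})+\sqrt2\,\mathbf B_{i\gamma},\qquad k=0,\dots,K-1,\tag{2}$$

where $\mathbf B$ is a Brownian motion. Each refinement is one round of $N$ calls, and the next block starts at $x_N^{(K)}$. Accuracy is measured, following [3], by

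$$\mathsf{FI}(\mu\|\pi)=\int\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2d\mu .$$

Picard iteration for Langevin dynamics was analyzed earlier in [4].

### 2.2 Lower Bounds for Sampling

**Exact oracles.** Chewi et al. [5] proved query lower bounds in Fisher information. Zhou and Sugiyama [6] proved a lower bound on rounds when the target Fisher information is large. Both works use non-log-concave targets, as does the $\Omega(\kappa)$ query bound of Zhou and Suzuki [7] under a log-Sobolev inequality.

For strongly log-concave targets, the Gaussian query lower bound scales as $\sqrt\kappa$ [8]. Warm-start algorithms attain that dependence on $\kappa$; see the summary in [7]. Dogariu [9] proved that $\Omega(\log d)$ rounds are necessary, with a coefficient that does not grow with $\kappa$.

**Inexact scores.** Xun and Price [10] and Kou and Wang [11] proved lower bounds for diffusion sampling that are polynomial in the dimension, for scores that are accurate on average. Gu et al. [12] studied which kinds of score error permit sampling with vanishing bias. In our setting the network is Lipschitz and accurate at every point and noise level, and the target is strongly log-concave. We know of no earlier lower bound above $\sqrt\kappa$ in this setting.

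### 2.3 Inexact Gradients and Proof Techniques

Devolder, Glineur and Nesterov [13] showed that fast methods must accumulate error under their inexact oracle, whose tolerance is measured in function values. When the error is bounded in gradient norm and the goal is a small function value, acceleration is compatible with robustness [14]; see the discussion in [15]. Theorem 2 shows that this compatibility fails near the floor when the goal is a small gradient.

We borrow staircases of shifted linear functions from Nemirovski [16], and the random-frame argument from [17, 18]. Using the score error to suppress later parts of an instance appears in [11]. Our annealed sampler is related to the recursive regularization of Allen-Zhu [19]. The new ingredients are a convex tree function whose gradient survives averaging, and a schedule that releases the directions of this gradient slowly.

## 3 Theory: Round Complexity under Score Error

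We first fix the oracle model. We then treat accuracies near the floor and above it, and finally construct the hard prior.

### 3.1 Oracle Model and Error Floor

**Assumption 1.** The likelihood term is $L(x)=\frac12\|x-y\|^2$. The potential $V$ is convex, $\nabla V$ is $\kappa$-Lipschitz with $\kappa\ge1$, and $e^{-V}$ is integrable.

We write $U=L+V$ and $\pi\propto e^{-U}$, so $U$ has condition number at most $\kappa+1$. The smoothed potentials are $V_\sigma=-\log\big(e^{-V}*\mathcal N(0,\sigma^2I)\big)$, with $V_0=V$.

**Assumption 2.** There is $\delta>0$ such that, for every $\sigma\ge0$:

(i) $\|S(x;\sigma)-\nabla V_\sigma(x)\|\le\delta$ for all $x$;

(ii) $S(\cdot\,;\sigma)$ is $\kappa$-Lipschitz.

With the network $S(\cdot\,;0)$, these conditions imply Assumptions 1 and 2 of [1]. The other noise levels give the sampler extra information. Our upper bounds do not use (ii).

**Assumption 3.** The sampler is given a law $\mu_0$ with $\mathsf{KL}(\mu_0\|\pi)\le\delta^2$.

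**Definition 1.** A sampler knows $y,\mu_0,\kappa,\delta$ and may use unlimited randomness and computation. In each round it chooses at most $Q$ pairs $(x,\sigma)$ and then receives the values $S(x;\sigma)$. For given $d,\kappa,\delta,Q$, let $\mathcal R(C)$ be the least number of rounds in which some sampler guarantees $\mathsf{FI}(\mu\|\pi)\le C\delta^2$ under Assumptions 1–3. Here $\mu$ is the law of its output.

Proximal steps on the likelihood are free in this model. It therefore contains every variant of PiX-MC, with any annealing schedule and any score weights.

**Lemma 1.** If $C<1$, then $\mathcal R(C)=\infty$.

*Proof.* See Appendix A. ∎

### 3.2 Near the Floor: Optimality of PiX-MC

**Theorem 1.** Let Assumptions 1–3 hold and let $\theta\in(0,1]$. Run multi-block PiX-MC with $S(\cdot\,;0)$, and output its continuous interpolation at a uniformly random time. With suitable parameters, it achieves $\mathsf{FI}\le(1+\theta)\delta^2$ using

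$$O\big(\kappa\theta^{-2}\log(2\kappa+d/\delta^2)\big)\ \text{ rounds of }\ O\big(\kappa\theta^{-1}(1+d/\delta^2)\big)\ \text{ calls.}$$

*Proof.* See Appendix B. ∎

This sharpens the constant in the argument of [1]. Our first main result shows that the number of rounds is nearly optimal.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are $\theta=e^{-O(1/\varepsilon)}$ and $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and (1) holds, then

$$\mathcal R(1+\theta)\ge\kappa^{1-\varepsilon}.$$

*Proof.* See Appendix D. ∎

When $d$ is polynomial in $\kappa$ and $Q$ accommodates Theorem 1, the two bounds differ by a factor $\kappa^{\varepsilon+o(1)}$.

The obstruction comes from the error itself. With exact scores, one call at $(y,1)$ returns the posterior mean $\bar x$. Since $\mathbb E_\pi\nabla U=0$, we have $\|\nabla U(\bar x)\|\le2\kappa\sqrt d$. By (6) in Appendix A, $\mathcal N(\bar x,I/\kappa)$ then has Fisher information at most $25\kappa^2d$. For $\delta\ge5\kappa\sqrt d$, one exact call thus achieves what requires $\kappa^{1-\varepsilon}$ rounds of inexact calls.

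### 3.3 Above the Floor: The Limits of Annealing

**Theorem 3.** There are absolute constants $c>0$ and $\kappa_0$ such that, if $\kappa\ge\kappa_0$, (1) holds and $1\le C\le c\log\kappa$, then

$$\mathcal R(C)\ge\kappa^{c/C}.$$

*Proof.* See Appendix D. ∎

**Theorem 4.** Let Assumptions 1–3 hold with $\delta^2\ge\kappa d$. For every integer $J\ge1$, a sampler using $J$ noise levels achieves $\mathsf{FI}\le400J\delta^2$ with $O\big(J\kappa^{1/J}\log(2J\kappa)\big)$ sequential calls.

*Proof.* See Appendix E. ∎

When both theorems apply, $\mathcal R(C)=\kappa^{\Theta(1/C)}$ for each constant $C\ge400$ and all large $\kappa$. Under (1), a sampler with polylogarithmically many rounds in $\kappa$ has worst-case Fisher information $\Omega(\delta^2\log\kappa/\log\log\kappa)$. When $\delta^2\ge\kappa d$, Theorem 4 attains this order with $J=\lceil\log\kappa/\log\log\kappa\rceil$.

### 3.4 The Hard Prior: Construction and Analysis

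The gradient of the hard prior is spread over about $\log\kappa$ length scales. The network uses its error allowance to withhold some of these components. Moving along a coarse direction activates new directions at the finer scales. Ignoring a released direction leaves its component in the gradient.

**Construction.** Fix positive integers $B,n,m$ with $qm\le n$, in one of two regimes:

$$\text{(I)}\quad B\ge2,\ q=1,\ b=\sqrt n;\qquad\qquad\text{(II)}\quad B=1,\ q=2,\ b=0.$$

Regime I gives Theorem 2, and regime II gives Theorem 3.

*Weights.* Fix a smooth $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ on $[0,\frac12]$ and $\pi/2$ on $[\frac34,1]$. Let $c_0\ge1$ bound the first two derivatives of $\sin\varphi$ and $\cos\varphi$ in absolute value. For a probability vector $p\in\mathbb R^{B+1}$, put

$$w_k(p)=\sin\varphi(p_k)\quad(1\le k\le B+1),\qquad w_0(p)=1-\sum_{k=1}^{B+1}\big(1-\cos\varphi(p_k)\big).$$

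At most one $p_k$ exceeds $\frac12$. Hence the weights are nonnegative, at most two are nonzero, and $\sum_kw_k^2=1$. Moreover, $w_k>0$ with $k\ge1$ implies $p_k>\frac12$, and $w_0>0$ implies $\max_kp_k<\frac34$.

*Tree function.* The nodes are the words $v$ of length $|v|\le n$ over $\{0,\dots,B+1\}$. A node with $|v|<n$ owns variables $a_{v,1},\dots,a_{v,B}$. Let $\Lambda=18c_0B$ and $\ell_v=\Lambda^{n-1-|v|}$. Set $F_v=0$ if $|v|=n$, and otherwise

$$F_v(a)=\max_p\Big\{\sum_{k=1}^Bp_k\big(10c_0\ell_v(B+1-k)-a_{v,k}\big)+2c_0\ell_v(1-\|p\|^2)+\sum_{k=0}^{B+1}w_k(p)F_{vk}(a)\Big\}.\tag{3}$$

The maximum is over probability vectors. Let $F$ be the function at the root.

*Release times.* Put $D_i=1$ for $i\le0$ and $D_i=B(D_{i-1}+\dots+D_{i-q})$ for $i\ge1$. Let $R=D_m$. Each node has a start time $t_v$ and a level $i_v$. The root has $(t_v,i_v)=(0,m)$, and the children are assigned as follows.

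| Step from $v$ to $vk$ | Start time of $vk$ | Level of $vk$ |
|---|---|---|
| stay: $k=0$ | $t_v$ | $i_v$ |
| down: $1\le k\le B$ | $t_v+(k-1)D_{i_v}$ | $i_v-q$ |
| up: $k=B+1$ | $t_v+BD_{i_v}$ | $i_v+1$ |

The variable $a_{v,k}$ has release time $r(v,k)=t_v+kD_{i_v}$.

*Embedding.* Choose orthonormal vectors $u_{v,k}$ and $u_*$ in $\mathbb R^{d_0}$. Their number $d_1$ is at most $(B+2)^n$. For $1\le s\le R$, group $s$ consists of the $u_{v,k}$ with $r(v,k)=s$. Group $R+1$ contains all remaining vectors, including $u_*$. Let $P_t$ project onto the span of the groups $s\le t$, and let $\Pi_t$ project onto the span of the groups $s>t$.

Put $G=2\sqrt n$ and $\iota(a)=\sum a_{v,k}u_{v,k}+bu_*$. Let $Y$ be the box $0\le a_{v,k}\le2\Lambda^n$. For $h\ge\frac12$, define

$$H_h(z)=\max_{\|g\|\le G}\Big\{\langle g,z\rangle-\frac h2\|g\|^2\Big\},\qquad f_h(z)=\min_{a\in Y}\big\{F(a)+H_h(z-\iota(a))\big\}.\tag{4}$$

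The prior will be a rescaling of $f_{1/2}$. Larger values of $h$ correspond to larger noise levels.

**Analysis.** Define $\Gamma,\Delta\ge0$ by

$$\text{(I)}\quad\Gamma^2=4n,\quad\Delta^2=4n-\frac{n-m}{48B};\qquad\qquad\text{(II)}\quad\Gamma^2=\frac{n-2m}{48},\quad\Delta^2=m+2\Lambda^2.$$

**Lemma 2.** Each $f_h$ is convex and differentiable. If $0\le t<R$ and $\Pi_tz=0$, then

$$\|\nabla f_{1/2}(z)\|\ge\Gamma,\qquad\|\Pi_{t+1}\nabla f_h(z)\|\le\Delta\quad\text{for every }h\ge\tfrac12.$$

*Proof.* See Appendix C. ∎

An error allowance of $\Delta$ thus lets the network release only one group per round. For $R$ rounds, the gradient stays at least $\Gamma$ at every point the sampler can reach.

## 4 Conclusion

Under (1), uniform score error limits parallel posterior sampling even for log-concave denoising. Near the floor $\delta^2$, the nearly linear number of rounds used by PiX-MC is necessary up to an arbitrarily small loss in the exponent. At every constant multiple of the floor, polynomially many rounds remain necessary.

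The lower bounds are worst-case and concern Fisher information only. We have not optimized their constants, and $\theta$ in Theorem 2 is very small. Lower bounds for values of $\delta$ below (1) remain open, as does an extension of Theorem 4 to $\delta^2<\kappa d$.

## Appendix A. Tool Lemmas

**Lemma 3 (known facts).** Let $\pi\propto e^{-U}$ on $\mathbb R^k$, with $\nabla U$ $\beta$-Lipschitz.

(i) For every $\mu$, $\mathbb E_\mu\|\nabla U\|^2\le\mathsf{FI}(\mu\|\pi)+2\beta k$ [20, Lemma 16].

(ii) Suppose $U$ is $\alpha$-strongly convex with minimizer $x^*$. Then $\mathsf{FI}(\mu\|\pi)\ge2\alpha\,\mathsf{KL}(\mu\|\pi)\ge\alpha^2W_2^2(\mu,\pi)$ [21]. Integration by parts gives $\mathbb E_\pi\|x-x^*\|^2\le k/\alpha$.

(iii) Let $X_t=X_0-tZ+\sqrt2\,\mathbf B_t$ have law $\mu_t$, where $(X_0,Z)$ is square integrable and independent of $\mathbf B$. The entropy dissipation identity [22, proof of Lemma 3], as used in [1],$$\partial_t\mathsf{KL}(\mu_t\|\pi)=-\mathsf{FI}(\mu_t\|\pi)+\mathbb E\Big\langle\nabla U(X_t)-Z,\nabla\log\frac{\mu_t}{\pi}(X_t)\Big\rangle,$$

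and Young's inequality give

$$\partial_t\mathsf{KL}(\mu_t\|\pi)\le-\tfrac12\mathsf{FI}(\mu_t\|\pi)+\tfrac12\mathbb E\|\nabla U(X_t)-Z\|^2.\tag{5}$$

Under Assumption 1, the triangle inequality in $L^2$ also gives, for every $x$,

$$\mathsf{FI}\big(\mathcal N(x,I/\kappa)\,\|\,\pi\big)^{1/2}\le\|\nabla U(x)\|+3\sqrt{\kappa d}.\tag{6}$$

**Lemma 4.** Let $V$ be convex on $\mathbb R^k$ with $\beta$-Lipschitz gradient. Let $\sigma>0$ and $x^*=\operatorname{prox}_{\sigma^2V}(x)$. Then

$$\big\|\nabla V_\sigma(x)-(x-x^*)/\sigma^2\big\|\le\sqrt{\beta k}.$$

*Proof.* Let $X$ have density proportional to $\exp(-V(\cdot)-\|\cdot-x\|^2/2\sigma^2)$. Lemma 3(ii) gives $\mathbb E\|X-x^*\|\le\sigma\sqrt k$. We have

$$\nabla V_\sigma(x)=\frac{x-\mathbb EX}{\sigma^2}=\mathbb E\nabla V(X),\qquad\frac{x-x^*}{\sigma^2}=\nabla V(x^*).$$

The difference is therefore at most $\min\{\sqrt k/\sigma,\ \beta\sigma\sqrt k\}\le\sqrt{\beta k}$. ∎

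*Proof of Lemma 1.* Take $y=0$, $V^\pm(x)=\frac12\|x\pm\delta e_1\|^2$, $S(x;\sigma)=x/(1+\sigma^2)$ and $\mu_0=\mathcal N(0,I/2)$. Both instances satisfy Assumptions 1–3, and a sampler has the same output law $\mu$ on both. The two posterior scores differ by the constant $2\delta e_1$. By the parallelogram law, $\mathsf{FI}(\mu\|\pi^+)+\mathsf{FI}(\mu\|\pi^-)\ge2\delta^2$. ∎

## Appendix B. Proof of the PiX-MC Bound

Here $\|\cdot\|_2$ denotes the $L^2$ norm of a random vector. Put

$$\beta=\kappa+1,\qquad\alpha=\theta/100,\qquad\Theta_0=\beta(\sqrt2\,\delta+\sqrt d),\qquad\Theta=2\Theta_0+\delta+2\sqrt{\beta d}.$$

Choose $\eta=\alpha\delta/\Theta$ and $N=\lceil4\Theta/\delta+8\beta d/(\alpha\delta^2)\rceil$. Let the block length be $N\gamma=\alpha/\beta$, and let $K\ge2$ be the least integer with $\alpha^{K-2}\Theta\le\delta$.

For our likelihood, $T_\eta(x)=(x-y+S(x;0))/(1+\eta)$. Hence

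$$\|T_\eta\|\le\|\nabla U\|+\delta,\qquad\|T_\eta-\nabla U\|\le\delta+\eta\|\nabla U\|.$$

Consider a block whose starting law has KL divergence at most $\delta^2$. Lemma 3(ii) gives $\|\nabla U(x_0)\|_2\le\Theta_0$. By (2), the quantities $\rho_k=\beta\max_i\|x_i^{(k)}-x_0\|_2$ satisfy

$$\rho_{k+1}\le\alpha(\Theta_0+\delta+\rho_k)+\sqrt{2\alpha\beta d}.$$

By induction, $\rho_k\le\Theta-\Theta_0$. At every iterate we thus have $\|\nabla U\|_2\le\Theta$ and $\|T_\eta-\nabla U\|_2\le(1+\alpha)\delta$.

Let $\epsilon_k=\beta\max_i\|x_i^{(k)}-x_i^{(k-1)}\|_2$. Then $\epsilon_1\le\Theta$ and $\epsilon_{k+1}\le\alpha\epsilon_k+2\alpha(1+\alpha)\delta$. It follows that $\epsilon_K\le4\alpha\delta$.

On $[i\gamma,(i+1)\gamma]$, the interpolation is

$$X_t=x_i^{(K)}-(t-i\gamma)T_\eta(x_i^{(K-1)})+\sqrt2(\mathbf B_t-\mathbf B_{i\gamma}).$$

Our choice of $N$ gives $\beta\|X_t-x_i^{(K)}\|_2\le\beta(2\gamma\Theta+\sqrt{2\gamma d})\le\alpha\delta$. Adding the three errors,

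$$\|\nabla U(X_t)-T_\eta(x_i^{(K-1)})\|_2^2\le(1+6\alpha)^2\delta^2\le(1+\theta/2)\delta^2.$$

The iterates at node $i$ are independent of later Brownian increments, so (5) applies:

$$\partial_t\mathsf{KL}(\mu_t\|\pi)\le-\tfrac12\mathsf{FI}(\mu_t\|\pi)+\tfrac12(1+\theta/2)\delta^2.$$

Since $\mathsf{FI}\ge2\mathsf{KL}$, the bound $\mathsf{KL}\le\delta^2$ is preserved. The inequality therefore holds on every block.

Run $\lceil400\beta/\theta^2\rceil$ blocks, so that the total time is $T\ge4/\theta$. Integration gives

$$\frac1T\int_0^T\mathsf{FI}(\mu_t\|\pi)\,dt\le(1+\theta/2)\delta^2+\frac{2\delta^2}T\le(1+\theta)\delta^2.$$

Convexity of $\mathsf{FI}(\cdot\|\pi)$ completes the proof of Theorem 1. ∎

## Appendix C. Analysis of the Tree Function

**Lemma 5.** Each $F_v$ is convex. At every point $a\ge0$, the following hold for all $|v|<n$.

(i) We have $0\le F_v\le\Lambda\ell_v$, and the maximizer $p(v)$ in (3) is unique.

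(ii) If $p_k(v)>0$, then $a_{v,j}>\ell_v$ for all $j<k$. If also $k\le B$, then $a_{v,k}\le\Lambda\ell_v$.

(iii) $F$ is differentiable, with $\partial F/\partial a_{v,k}=-W_v\,p_k(v)$. Here $W=1$ at the root and $W_{vk}=W_v\,w_k(p(v))$.

*Proof.* We argue by induction from the leaves. The weights are nonnegative, so (3) is a maximum of convex functions of $a$.

At $a\ge0$, the children take values in $[0,\ell_v]$. Choosing $p_{B+1}=1$ shows $F_v\ge0$. Bounding each term shows $F_v\le(10c_0B+2c_0+2)\ell_v\le\Lambda\ell_v$.

The last sum in (3) equals

$$F_{v0}+\sum_{k=1}^{B+1}\Big[\sin\varphi(p_k)\,F_{vk}-\big(1-\cos\varphi(p_k)\big)F_{v0}\Big].$$

It is separable in $p$, with first and second derivatives at most $2c_0\ell_v$ in absolute value. The quadratic term in (3) has Hessian $-4c_0\ell_vI$. The objective is thus strictly concave in $p$, which proves (i).

The partial derivative of the objective in $p_k$ lies in

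$$10c_0\ell_v(B+1-k)-a_{v,k}+[-6c_0\ell_v,\ 2c_0\ell_v],$$

where $a_{v,B+1}=0$ by convention. If $p_k(v)>0$, this derivative is maximal among all indices. Comparison with $j<k$ gives $a_{v,j}\ge2c_0\ell_v$. Comparison with $B+1$ gives $a_{v,k}\le(10B+8)c_0\ell_v$. This proves (ii).

Finally, (3) is a maximum of affine functions of the $a_{v,k}$ and the children's values. Such a maximum is differentiable where its maximizer is unique. The chain rule gives (iii). ∎

Fix $a\ge0$. Consider the random path from the root that moves from $v$ to $vk$ with probability $w_k(p(v))^2$. It visits $v$ with probability $W_v^2$. For any set $\mathcal I$ of variables,

$$\sum_{(v,k)\in\mathcal I}W_v^2p_k(v)^2=\mathbb E\sum_{v\text{ on the path}}\ \sum_{k:\,(v,k)\in\mathcal I}p_k(v)^2\le n.\tag{7}$$

Fix also $0\le t<R$. Call a node $v$ *frozen* if $a_{v,k}\le\ell_v$ whenever $r(v,k)>t$. Call a down step $v\to vk$ *pending* if $r(v,k)>t+1$.

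**Lemma 6.** Consider an initial segment of the path that has positive probability and whose steps all leave frozen nodes. It contains at most $m$ pending steps. If every node is frozen, then

$$\sum_{r(v,k)\le t+1}W_v^2p_k(v)^2\ge\frac{n-qm}{48B}.\tag{8}$$

*Proof.* We first show that all start times on the segment are at most $t$. Start times never decrease, and they change only at steps $v\to vk$ with $k\ge2$. At such a step $p_k(v)>0$, so $a_{v,k-1}>\ell_v$ by Lemma 5(ii). Since $v$ is frozen, $t_{vk}=r(v,k-1)\le t$.

No level on the segment exceeds $m$. Indeed, an up step from level $m$ would produce a start time at least $D_m=R>t$.

Suppose $v\to vk$ is pending, and let $i=i_v$. Then $t+1<r(v,k)=t_{vk}+D_i\le t+D_i$, so $i\ge1$. To return to level $i$, the path would need an up step from each of the levels $i-q,\dots,i-1$. Its start time would then be at least

$$t_{vk}+B(D_{i-q}+\dots+D_{i-1})=r(v,k)>t,$$

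which is impossible. All later nodes therefore have level below $i$. So pending steps leave from strictly decreasing levels in $\{1,\dots,m\}$, and there are at most $m$ of them.

Now let every node be frozen. On a complete path, count $n_s$ stay steps, $n_u$ up steps, $n_p$ pending steps and $n_d$ other down steps. By the preceding paragraph, the final level satisfies

$$m-q(n_d+n_p)+n_u\le m-n_p.$$

Hence $n=n_s+n_u+n_p+n_d\le n_s+(q+1)n_d+qn_p$. Since $q\le2$ and $n_p\le m$, we get $n_s+n_d\ge(n-qm)/3$.

We apply (7) with $\mathcal I=\{r\le t+1\}$. A down step that is not pending contributes at least $p_k(v)^2>\frac14$. At a stay step, let $j$ be the largest index with $p_j(v)>0$. By Lemma 5(ii), every $k<j$ has $r(v,k)\le t$. Also $\sum_{k<j}p_k(v)>\frac14$, so this node contributes at least $1/(16B)$. This proves (8). ∎

We can now prove Lemma 2.

*Proof of Lemma 2.* The function $f_h$ is convex, because it is a partial minimum of a jointly convex function. Let $a$ be a minimizer in (4). The differentiable function $F(a)+H_h(\cdot-\iota(a))$ touches $f_h$ from above at $z$. Hence $f_h$ is differentiable there, with

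$$g=\nabla f_h(z)=\frac{z-\iota(a)}{\bar h},\qquad\bar h=\max\Big\{h,\frac{\|z-\iota(a)\|}G\Big\}.\tag{9}$$

In particular $\|g\|\le G$, with equality if $\|z-\iota(a)\|\ge Gh$.

Optimality of $a$ gives $\langle u_{v,k},g\rangle=-W_vp_k(v)+\psi_{v,k}$. The multiplier $\psi_{v,k}$ is nonpositive on the lower face of $Y$, nonnegative on the upper face, and zero otherwise. On the upper face, $p_k(v)=0$ by Lemma 5(ii). In all cases,

$$|\langle u_{v,k},g\rangle|\ge W_vp_k(v).\tag{10}$$

If $r(v,k)>t$, then $\langle u_{v,k},z\rangle=0$, and (9) gives $\langle u_{v,k},g\rangle=-a_{v,k}/\bar h$. Comparing signs excludes the upper face and forces $\psi_{v,k}=0$. Thus

$$|\langle u_{v,k},g\rangle|=W_vp_k(v)=a_{v,k}/\bar h\qquad\text{whenever }r(v,k)>t.\tag{11}$$

If $\bar h\le1$, then (11) gives $a_{v,k}\le1\le\ell_v$ for these variables, so every node is frozen. By (8) and (10),

$$\bar h\le1\quad\Longrightarrow\quad\|P_{t+1}g\|^2\ge\frac{n-qm}{48B}.\tag{12}$$

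*Regime I.* Since $\langle u_*,z\rangle=0$, we have $\|z-\iota(a)\|\ge b=G/2$. For $h=\frac12$, this gives $\|g\|=G=\Gamma$.

If $\bar h\le1$, then (12) gives $\|\Pi_{t+1}g\|^2\le G^2-\|P_{t+1}g\|^2\le\Delta^2$. If $\bar h>1$, then (7) and (11) give $\|\Pi_{t+1}g\|^2\le n+b^2/\bar h^2\le2n\le\Delta^2$.

*Regime II.* For $h=\frac12$, either $\|g\|=G$, or $\bar h=\frac12$ and (12) applies. In both cases $\|g\|\ge\Gamma$.

Here $\langle u_*,g\rangle=0$ and each node owns one variable. We split $\|\Pi_{t+1}g\|^2$ into two parts.

First take the nodes $v$ with $r(v,1)>t+1$ that are frozen together with all their ancestors. Lemma 5(ii) forces $p(v)=(1,0)$, so a path that visits $v$ takes a pending step there. By (7), (11) and Lemma 6, these nodes contribute at most $m$.

Every other contributing node lies in the subtree of a unique non-frozen node $v$ whose proper ancestors are all frozen. For this $v$, (11) gives $\ell_v<a_{v,1}\le\bar hW_v$. At distance $j\ge0$ below $v$, at most $2^j$ nodes have nonzero $W$. By (11) and Lemma 5(ii), each contributes at most $(\Lambda^{1-j}\ell_v/\bar h)^2\le\Lambda^{2-2j}W_v^2$. The whole subtree thus contributes at most $2\Lambda^2W_v^2$.

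A path visits at most one such $v$, so the numbers $W_v^2$ sum to at most one. Altogether, $\|\Pi_{t+1}g\|^2\le m+2\Lambda^2$. ∎

## Appendix D. Proof of the Lower Bounds

We first build the network. Let $z_\perp=z-\Pi_0z$ and $\rho=1/(n\sqrt{d_1})$. For $1\le s\le R+1$, define

$$\nu_s(z)=\max\{\sqrt n,\ \|z-P_{s-1}z\|\},\qquad\omega_s(z)=n^2\sum_{u\in\text{group }s}\Big(\frac{|\langle u,z\rangle|}{\nu_s(z)}-\rho\Big)_+^2.$$

Put $\Omega_t=\sum_{s>t}\omega_s$ for $0\le t\le R+1$, and $\Omega_{-1}=1$. The functions

$$\chi_t=\min\{1,\Omega_{t-1}\}-\min\{1,\Omega_t\},\qquad0\le t\le R+1,$$

are nonnegative and sum to one. If $\chi_t(z)>0$, then $\Omega_t(z)<1$.

Next we define a field $g_h^t$ that uses only the groups $s\le t+1$. Work in $\mathbb R^{d_0}\times\mathbb R^{d_1}$, and replace the vectors of all later groups by distinct standard basis vectors of the second factor. Form $f_h$ by (4) and take its gradient at $(z,0)$. Let $g_h^t(z)$ be the first $d_0$ coordinates of that gradient. For $t\ge R$, this is simply $\nabla f_h(z)$. Finally, set

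$$\widehat g_h(z)=\sum_{t=0}^{R+1}\chi_t(z)\,g_h^t(z).$$

**Lemma 7.** Let $n\ge4096$ and $h\ge\frac12$.

(i) For all $z$, $\|\widehat g_h(z)-\nabla f_h(z)\|\le\Delta+\frac12$.

(ii) If $0\le t<R$ and $\Omega_t(z)<1$, then $\|\nabla f_{1/2}(z)\|\ge\Gamma-1$.

(iii) The field $\nabla f_h$ is $2$-Lipschitz, and $\widehat g_h$ is $18n$-Lipschitz.

*Proof.* Take two points $z,z'$, and use primes for the quantities in (9) at $z'$. The coordinates $\langle u_{v,k},g\rangle$ form a subgradient at $a$ of $F$ plus the indicator of $Y$. Monotonicity gives $\langle g-g',\iota(a)-\iota(a')\rangle\ge0$. Therefore

$$\langle g-g',z-z'\rangle\ge\langle g-g',\bar hg-\bar h'g'\rangle=\frac{\bar h+\bar h'}2\|g-g'\|^2+\frac{\bar h-\bar h'}2\big(\|g\|^2-\|g'\|^2\big).$$

If $\bar h\ne\bar h'$, the larger one belongs to a gradient of norm $G$. So the last term is nonnegative, and

$$\|g-g'\|\le\frac{2\|z-z'\|}{\bar h+\bar h'}.\tag{13}$$

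The same bound holds in the enlarged space. In particular, $\nabla f_h$ and all $g_h^t$ are $2$-Lipschitz.

Suppose $t<R$ and $\Omega_t(z)<1$. Let $\zeta$ be the vector of ratios $\langle u,z\rangle/\nu_s(z)$, over all $u$ in groups $s>t$. Then $\|\zeta\|\le1/n+\rho\sqrt{d_1}=2/n$. Put $\nu=\max\{\sqrt n,\|z_\perp\|\}$. For $s>t$ we have $\nu_s\le\nu+\|\Pi_tz\|$, and hence $\|\Pi_tz\|\le4\nu/n$.

Let $z'=z-\Pi_tz$. By (9), $G\bar h'\ge\nu$, in both the original and the enlarged space. By (13), moving from $z$ to $z'$ changes each of $\nabla f_h$ and $g_h^t$ by at most $8G/n\le\frac14$.

At $z'$, the two minimization problems in (4) coincide. Thus $g_h^t(z')=(I-\Pi_{t+1})\nabla f_h(z')$. Lemma 2 now gives (ii), and also $\|g_h^t(z)-\nabla f_h(z)\|\le\Delta+\frac12$. Averaging with the weights $\chi_t$ gives (i).

For (iii), move $z$ along a line at unit speed, and use dots for derivatives, which exist almost everywhere. Let $t\ge0$ be the least index with $\Omega_t(z)<1$. Each $\nu_s$ is $1$-Lipschitz and at least $\sqrt n$, so $\|\dot\zeta\|\le(1+\|\zeta\|)/\sqrt n\le2/\sqrt n$. For $j<t$, the function $\min\{1,\Omega_j\}$ is at its maximum and has zero derivative. By Cauchy–Schwarz,

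$$\sum_j|\dot\chi_j|\le2\sum_{s>t}|\dot\omega_s|\le4n\sqrt{\Omega_t}\,\|\dot\zeta\|\le8\sqrt n.$$

Since $\|g_h^j\|\le G$, the Lipschitz constant of $\widehat g_h$ is at most $2+8\sqrt n\,G\le18n$. ∎

**Theorem 5 (detailed version of Theorems 2 and 3).** Fix a regime and $B$. Let $\kappa$ be sufficiently large in terms of $B$, and assume (1). Put

$$n=\Big\lfloor\frac{\log(\kappa/\log^2\kappa)}{\log\Lambda}\Big\rfloor,$$

and take any $1\le m\le n/q$ for which $1\le\Delta\le\Gamma$. For every sampler with fewer than $R=D_m$ rounds, there is an instance satisfying Assumptions 1–3 on which

$$\mathsf{FI}(\mu\|\pi)\ge\frac{(\Gamma-1)^2-6}{(\Delta+1)^2}\,\delta^2.\tag{14}$$

On the same instance, with probability at least $1-1/\kappa$, the value of $\|\nabla U\|^2$ at the output is also at least the right side of (14).

*Proof.* **The instance.** Put

$$\beta=\Lambda^n,\qquad d_0=\lceil100\kappa\log(\kappa Q)\rceil\le d,\qquad\lambda=\frac{\delta}{\Delta+1}.$$

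Then $n\le\log\kappa$ and $R,d_1\le\beta\le\kappa/\log^2\kappa$. Since $\Delta+1\le3\sqrt n$, condition (1) gives $\beta d_0/\lambda^2=O(1/\log\kappa)$. We may therefore assume $\beta d_0\le\lambda^2/8$.

Write $x=(x',x'')$ with $x'\in\mathbb R^{d_0}$. Take $y=0$ and

$$V(x)=\Phi(x')+\tfrac12\|x''\|^2,\qquad\Phi(x')=\frac{\lambda^2}\beta f_{1/2}\Big(\frac{\beta x'}\lambda\Big),$$

$$S(x;\sigma)=\Big(\lambda\,\widehat g_{1/2+\beta\sigma^2}\Big(\frac{\beta x'}\lambda\Big),\ \frac{x''}{1+\sigma^2}\Big),\qquad\mu_0=\mathcal N(0,I)\otimes\mathcal N(0,I/2).$$

The function $\Phi$ is convex, nonnegative and $2\beta$-smooth. It grows linearly at infinity because $Y$ is bounded. So Assumption 1 holds.

The Moreau envelope of $H_h$ with step $s$ is $H_{h+s}$. Hence the envelope of $\Phi$ with step $\sigma^2$ has gradient $\lambda\nabla f_{1/2+\beta\sigma^2}(\beta x'/\lambda)$. By Lemmas 4 and 7, the score error is at most

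$$\lambda\big(\Delta+\tfrac12\big)+\sqrt{2\beta d_0}\le\delta.$$

The network is $18n\beta$-Lipschitz, and $18n\beta\le\kappa$. So Assumption 2 holds.

Choosing $a=0$ in (4) gives $f_{1/2}(0)\le\Lambda^n+n\le2\beta$, and thus $\Phi(0)\le2\lambda^2$. Since $\Phi\ge0$,

$$\mathsf{KL}(\mu_0\|\pi)=\mathbb E_{\mu_0}\Phi+\log\mathbb E_{\mu_0}e^{-\Phi}\le\Phi(0)+\beta d_0\le\delta^2.$$

So Assumption 3 holds.

**One group per round.** Draw the $d_1$ orthonormal vectors uniformly at random, and fix the sampler's random seed. We may assume that it uses exactly $R-1$ rounds. We describe its queries and output through $z=\beta x'/\lambda$.

Consider a modified run in which round $t+1$ is answered with $\omega_s$ replaced by zero for every $s>t$. For a given query, this answer depends only on the groups $s\le t+1$. By induction, the queries of round $t+1$ depend only on the groups $s\le t$. The output has the same property with $t=R-1$.

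Let $z$ be one of these at most $RQ$ points, with its index $t$. Given the groups $s\le t$, each later vector $u$ is uniform on the unit sphere of their orthogonal complement. That space has dimension at least $d_0/2$. The standard bound on spherical caps gives

$$\mathbb P\Big(|\langle u,z\rangle|>\frac\rho2\|z-P_tz\|\Big)\le2e^{-d_0\rho^2/16}\le2(\kappa Q)^{-6},$$

where we used $\rho^2\ge1/\kappa$. There are at most $\kappa^2Q$ pairs $(z,u)$. With probability at least $1-1/\kappa$, none of these events occurs.

In that case $\|\Pi_tz\|\le\|z-P_tz\|/(2n)$, so $\nu_s(z)\ge\|z_\perp\|\ge\frac12\|z-P_tz\|$. It follows that $\omega_s(z)=0$ for all $s>t$. The modified run then agrees with the true run, and the output satisfies $\Omega_{R-1}(z)=0$.

By averaging, we can fix the vectors so that $\Omega_{R-1}(z)=0$ at the output with probability at least $1-1/\kappa$ over the seed.

**Fisher information.** Convexity gives $\langle x',\nabla\Phi(x')\rangle\ge\Phi(x')-\Phi(0)\ge-2\lambda^2$. On the event above, Lemma 7(ii) yields

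$$\|x'+\nabla\Phi(x')\|^2\ge\|\nabla\Phi(x')\|^2-4\lambda^2\ge\lambda^2\big((\Gamma-1)^2-4\big).$$

This proves the claim about $\|\nabla U\|^2$.

The posterior is a product over $x'$ and $x''$. Apply Lemma 3(i) to the conditional laws of $x'$ given $x''$ under $\mu$, and average. This gives

$$\mathsf{FI}(\mu\|\pi)\ge\mathbb E_\mu\|x'+\nabla\Phi(x')\|^2-2(2\beta+1)d_0.$$

Since $2(2\beta+1)d_0\le\lambda^2$ and $\Gamma^2\le\kappa$, the right side is at least $\lambda^2((\Gamma-1)^2-6)$. ∎

*Proof of Theorem 2.* Use regime I with $B=\lceil(18c_0)^{3/\varepsilon}\rceil$ and $m=\lfloor(1-\varepsilon/3)n\rfloor$. Then $\log B\ge(1-\varepsilon/3)\log\Lambda$. For large $\kappa$,

$$R=B^m\ge\kappa^{(1-\varepsilon/3)^2-o(1)}\ge\kappa^{1-\varepsilon}.$$

Moreover, $3n\le\Delta^2\le\big(1-\varepsilon/(576B)\big)\Gamma^2$. For large $\kappa$, the ratio in (14) therefore exceeds $1+\theta$ with $\theta=\varepsilon/(600B)$. ∎

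*Proof of Theorem 3.* Use regime II with $m=\lfloor n/(400C)\rfloor$. Here $\Lambda$ is an absolute constant and $n\asymp\log\kappa$. If $c$ is small enough, then $m\ge\max\{2\Lambda^2,\ n/(800C)\}$.

We obtain $\Gamma^2\ge n/50$ and $(\Delta+1)^2\le2\Delta^2\le4m\le n/(100C)$. For large $\kappa$, the ratio in (14) exceeds $C$.

Finally, the recursion $D_i=D_{i-1}+D_{i-2}$ gives $R\ge(3/2)^m$. This is at least $\kappa^{c/C}$ after decreasing $c$ if necessary. ∎

## Appendix E. Proof of the Annealed Upper Bound

By Lemma 4 and $\delta^2\ge\kappa d$, the point $x-hS(x;\sqrt h)$ is within $2h\delta$ of $\operatorname{prox}_{hV}(x)$. Let $\widetilde U$ be $V$ plus a known isotropic convex quadratic. Then $\operatorname{prox}_{h\widetilde U}(x)=\operatorname{prox}_{h'V}(x')$ for known $h'\le h$ and $x'$. One call therefore gives the gradient of the Moreau envelope of $\widetilde U$ with step $h$, up to error $2\delta$.

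Put $\varrho=\kappa^{1/J}$ and $h_j=\varrho^{-j}$. We compute points $x_0,\dots,x_J$ for which there exist $z_j$ satisfying

$$\|x_j-z_j\|\le3\delta h_j,\qquad\|\nabla U(z_j)\|^2\le121j\delta^2.\tag{15}$$

Let $x_0$ be the mean of $\mu_0$, and let $z_0$ minimize $U$. Lemma 3(ii) gives $\|x_0-z_0\|\le\sqrt2\,\delta+\sqrt d\le3\delta$.

**One stage.** Given $x_j$, let $\widetilde U=U+\|\cdot-x_j\|^2/(2h_j)$. Let $E$ be its Moreau envelope with step $h=h_{j+1}$. This function is $1/h$-smooth and $1/(2h_j)$-strongly convex. Starting from $x_j$, iterate $x\leftarrow x-h\widehat g$, where $\widehat g$ is the estimate of $\nabla E(x)$. Stop at the first $x$ with $\|\widehat g\|\le6\delta$.

Before stopping, $\|\nabla E(x)\|>4\delta$. Each step decreases $E$ by at least

$$\frac h2\big(\|\nabla E(x)\|^2-4\delta^2\big)\ge\frac{3h}8\|\nabla E(x)\|^2\ge\frac3{8\varrho}\big(E(x)-\min E\big).$$

The initial gap $E(x_j)-\min E$ is at most $h_j\|\nabla E(x_j)\|^2$. By (15) and $\|\nabla E(z_j)\|\le\|\nabla\widetilde U(z_j)\|$, we have $\|\nabla E(x_j)\|\le(11\sqrt J+3+3\varrho)\delta$. Before stopping, the gap is at least $8h\delta^2$. The stage thus ends within $O(\varrho\log(2J\varrho))$ calls.

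At the final $x$, set $z_{j+1}=\operatorname{prox}_{h\widetilde U}(x)$ and $x_{j+1}=x-h\widehat g$. Then $\|x_{j+1}-z_{j+1}\|\le2\delta h$, and $\|\nabla\widetilde U(z_{j+1})\|=\|\nabla E(x)\|\le8\delta$.

**Accumulation of error.** Write $g_j=\nabla U(z_j)$ and $e=\nabla\widetilde U(z_{j+1})+(x_j-z_j)/h_j$. Then $\|e\|\le11\delta$ and $z_{j+1}-z_j=-h_j(g_{j+1}-e)$. Monotonicity of $\nabla U$ gives

$$0\ge2\langle g_{j+1}-g_j,\ g_{j+1}-e\rangle=\|g_{j+1}\|^2-\|g_j\|^2-\|e\|^2+\|g_{j+1}-g_j-e\|^2.$$

Hence $\|g_{j+1}\|^2\le\|g_j\|^2+121\delta^2$, which proves (15).

Since $h_J=1/\kappa$, we have $\|\nabla U(x_J)\|\le(11\sqrt J+6)\delta$. Output a sample from $\mathcal N(x_J,I/\kappa)$. By (6), its Fisher information is at most $(11\sqrt J+9)^2\delta^2\le400J\delta^2$. This proves Theorem 4. ∎
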